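\documentclass[journal,comsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title{Monotonicity of Optimal Quasi-Uniform Storage Allocations: A Proof for Scaled Exponential Service and a Counterexample for Shifted Exponential Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A large file is coded at an integer redundancy level $m$ and spread evenly over some of the $N$ nodes of a storage system. A request reaches either $r$ random nodes, or each node independently with probability $1-p$. Peng, Noori, and Soljanin conjectured that, among these quasi-uniform allocations, the spreading that maximizes the service rate grows as access improves. We prove their two conjectures for scaled exponential service, for every $N$ and $m$. The main step is an inequality between any two spreadings: given the number of nodes reached under the wider one, if that number suffices for recovery, then the wider spreading has the higher expected service rate. For $m\ge2$, we also show that maximal spreading is optimal at every system size exactly when $p\le1-1/m$. For shifted exponential service, the answer depends on the shift. Monotonicity holds for all $N$ and $m$ once the normalized shift exceeds an absolute constant, which we do not compute. It fails in general: we exhibit a system with $58$ nodes in which reaching one more node makes the optimal spreading smaller.
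\end{abstract}

\begin{IEEEkeywords}
Distributed storage, service rate, quasi-uniform allocations, single crossing, hypergeometric distribution.
\end{IEEEkeywords}

\section{Introduction}

The designer of a distributed storage system (DSS) has to decide over how many nodes to spread the coded blocks of a file. Spreading widely lets many nodes transmit small pieces in parallel. It also forces the user to reach many nodes before the file can be decoded. When only a random part of the system is accessible, the two effects compete.

This problem was first studied with the probability of recovery as the objective \cite{sardari,leong}. That version is connected to hypergraph matchings and to Samuels' conjecture \cite{alon,ling}. Noori, Soljanin, and Ardakani \cite{nsa} introduced the service rate as an objective and showed that replication is the best quasi-uniform allocation for small files. For large files, Peng and Soljanin \cite{ps} and Peng, Noori, and Soljanin \cite{pns} found that the best spreading varies with the system parameters. They gave sufficient conditions for replication to be optimal and for it not to be. For scaled exponential service, they also showed that wider spreading is always faster when every node is accessible \cite[Claim~5]{ps}. Both papers conjecture a general law, namely that the optimal spreading increases as access improves. To our knowledge, this has remained open.

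The law is not a formal property of the model, and we will see that it is false for one of the two service distributions for which it was proposed. The difficulty is clearest when a wide allocation has just enough accessible nodes. It must then wait for the slowest of them. A somewhat narrower allocation fails about half of the time. When it succeeds, however, it usually has spare nodes, and in a large system these cut its delay roughly in half. The two factors of two cancel, so a proof cannot afford to lose a constant factor.

We prove the conjectures for scaled exponential service. For shifted exponential service, we prove monotonicity when the shift is large, and we give a counterexample with a smaller shift. Optimality always refers to the class of quasi-uniform allocations, as it does in the conjectures.

Sec.~\ref{sec:model} describes the model, and Sec.~\ref{sec:problem} states the conjectures and our contributions. Sec.~\ref{sec:tools} reduces the problem to a comparison of two allocations. Secs.~\ref{sec:scaled} and~\ref{sec:shifted} treat the two service models, and Sec.~\ref{sec:con} concludes. The two longer proofs are in the appendices.

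\section{System Model and Problem Formulation}\label{sec:model}

We use the model of \cite{pns}.

\subsection{Storage Model}
A file of $k$ blocks is expanded by an MDS code into $mk$ blocks, where $m\in\mathbb N$. The \emph{$\alpha$ quasi-uniform allocation} places $k/\alpha$ blocks on each of $m\alpha$ nodes and leaves the other nodes empty. The \emph{spreading} $\alpha$ ranges over $1,\dots,\alpha_{\max}$, where $\alpha_{\max}=\lfloor N/m\rfloor$, and $k$ is taken to be divisible by all these values. The choice $\alpha=1$ is \emph{minimal spreading}, or replication. The choice $\alpha=\alpha_{\max}$ is \emph{maximal spreading}. We assume $\alpha_{\max}\ge2$.

\subsection{Data Access and Delivery Models}
Under \emph{fixed-size access}, a request reaches a uniformly random set of $r$ nodes, $1\le r\le N$. Under \emph{probabilistic access}, it reaches each node independently with probability $q=1-p$, where $0\le p<1$. Let $\varphi$ be the number of nonempty nodes reached. These nodes work independently and in parallel, and the download ends when $\alpha$ of them have delivered all their blocks. If $\varphi<\alpha$, the request fails.

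\subsection{Download-time Models}
Let $g_\alpha(\varphi)$ be the reciprocal of the mean download time given $\varphi$, with $g_\alpha(\varphi)=0$ for $\varphi<\alpha$. Write $H_n$ for the $n$th harmonic number. Under \emph{scaled exponential service}, a node needs an exponential time with mean $1/(\alpha\mu)$, and
\begin{equation}\label{eq:scaled}
g_\alpha(\varphi)=\frac{\alpha\mu}{H_\varphi-H_{\varphi-\alpha}},\qquad \varphi\ge\alpha.
\end{equation}
Under \emph{shifted exponential service}, it needs $\Delta/\alpha$ plus an exponential time with mean $1/\mu$, and
\begin{equation}\label{eq:shifted}
g_\alpha(\varphi)=\frac{\mu}{\Delta\mu/\alpha+H_\varphi-H_{\varphi-\alpha}},\qquad \varphi\ge\alpha.
\end{equation}
In all proofs and numerical values we choose the time unit so that $\mu=1$.

\subsection{DSS Performance Metrics}
The \emph{service rate} is $\mu_s(\alpha)=\E\,g_\alpha(\varphi)$, and the \emph{recovery probability} is $P_s(\alpha)=\P(\varphi\ge\alpha)$. Under probabilistic access, $\varphi\sim\mathrm{Bin}(m\alpha,q)$. Under fixed-size access,
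\begin{equation}\label{eq:rate}
\mu_s(\alpha)=\binom Nr^{-1}\sum_{\varphi}\binom{m\alpha}{\varphi}\binom{N-m\alpha}{r-\varphi}g_\alpha(\varphi).
\end{equation}

\section{Problem Statement and Contributions}\label{sec:problem}

A spreading is \emph{optimal} if it maximizes $\mu_s$. Conjectures~1 and~2 of \cite{pns} make the following assertions, for fixed-size and for probabilistic access respectively.
\begin{enumerate}
\item The optimal spreading increases as $r$ grows, or as $p$ falls.
\item Minimal spreading is optimal when access is below some threshold.
\item Maximal spreading is optimal when access is above some threshold.
\end{enumerate}
They are stated in \cite[Sec.~V]{pns} for scaled exponential service and are invoked again in \cite[Sec.~VI]{pns} for shifted exponential service. We make the first assertion precise as follows. The optimal spreading is \emph{monotone} if every optimal value at $r$ is at most every optimal value at any $r'>r$, and likewise for $p$ and any $p'<p$.

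Our contributions, summarized in Table~\ref{tab:summary}, are as follows.
\begin{itemize}
\item For scaled exponential service, we prove a dominance inequality between any two spreadings (Theorem~\ref{th:dom}). We deduce all three assertions in both access models (Theorems~\ref{th:fixed} and~\ref{th:prob}).
\item For the same service model, monotonicity persists when a nonnegative multiple of $P_s$ is added to the objective (Corollary~\ref{cor:mix}).
\item For shifted exponential service, we prove monotonicity when $\Delta\mu$ exceeds a constant $\Delta_0$ that does not depend on $N$ or $m$ (Theorem~\ref{th:large}). We show that assertions 1 and 3 can fail for smaller shifts (Theorem~\ref{th:false}).
\end{itemize}

\begin{table}[ht]
\centering
\caption{Is the optimal spreading monotone for all $N$ and $m$?}\label{tab:summary}
\begin{tabular}{lccc}
\toprule
Access & Scaled exponential & Shifted, $\Delta\mu\ge\Delta_0$ & Shifted, arbitrary $\Delta\mu$\\
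\midrule
Fixed-size & Yes (Thm.~\ref{th:fixed}) & Yes (Thm.~\ref{th:large}) & No (Thm.~\ref{th:false})\\
Probabilistic & Yes (Thm.~\ref{th:prob}) & Yes (Thm.~\ref{th:large}) & Open\\
\bottomrule
\end{tabular}
\end{table}

\section{Comparing Two Allocations}\label{sec:tools}

\subsection{Reduction to the Smallest System}
Fix two spreadings $\alpha<\beta$. The smallest system that holds both has $m\beta$ nodes, and we call it the \emph{base system}. Let $d(j)$ be the value of $\mu_s(\beta)-\mu_s(\alpha)$ in the base system when exactly $j$ random nodes are reached. Then $d(j)=0$ for $j<\alpha$, and $d(j)<0$ for $\alpha\le j<\beta$. We say that the pair \emph{crosses at most once} if
\begin{equation}\label{eq:sc}
d(j)\ge0\ \Longrightarrow\ d(j+1)>0,\qquad \alpha\le j<m\beta .
\end{equation}

The next lemma is an elementary case of the variation diminishing principle \cite{karlin}, combined with the usual link between single crossing and monotone optimizers \cite{ms}. It uses only the fact that $g_\alpha(\varphi)$ is zero for $\varphi<\alpha$ and positive otherwise.

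\begin{lemma}\label{lem:reduce}
Suppose that \eqref{eq:sc} holds, and let $N\ge m\beta$. If $\mu_s(\beta)\ge\mu_s(\alpha)$ at some $r\ge\alpha$, then $\mu_s(\beta)>\mu_s(\alpha)$ at every larger $r$. If $\mu_s(\beta)\ge\mu_s(\alpha)$ at some $p$, then $\mu_s(\beta)>\mu_s(\alpha)$ at every smaller $p$. If all pairs satisfy \eqref{eq:sc}, the optimal spreading is monotone in both access models.
\end{lemma}
\begin{IEEEproof}
Condition \eqref{eq:sc} says that there is a real $j_0>\alpha$ such that $d(j)$ has the sign of $j-j_0$ for all $j\ge\alpha$. Let $F_N(r)=\mu_s(\beta)-\mu_s(\alpha)$ under fixed-size access, so that $F_{m\beta}=d$. Conditioning on whether one added empty node is reached gives
\[
F_{N+1}(r)=\frac r{N+1}F_N(r-1)+\Bigl(1-\frac r{N+1}\Bigr)F_N(r).
\]
If $F_N$ has the sign pattern above, then $F_{N+1}(r)$ is negative for $\alpha\le r\le j_0$ and positive for $r>j_0+1$. Only one integer lies in $(j_0,j_0+1]$, so $F_{N+1}$ has a pattern of the same kind. Induction on $N$ proves the first claim.

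Under probabilistic access with $0<p<1$, place the narrower allocation on a subset of the nodes of the wider one. Conditioning on how many of these $m\beta$ nodes are reached gives
\[
\frac{\mu_s(\beta)-\mu_s(\alpha)}{q^{j_0}p^{m\beta-j_0}}=\sum_{j\ge\alpha}\binom{m\beta}{j}d(j)\Bigl(\frac qp\Bigr)^{j-j_0}.
\]
Every nonzero term is strictly increasing in $q$. Also, the sum can be nonnegative only if $d(m\beta)>0$, which covers $p=0$. This proves the second claim.

Finally, suppose that $\beta$ is optimal at some access level. Under fixed-size access this forces $r\ge\beta$, because $\mu_s(1)>0$. Hence $\beta$ strictly beats every $\alpha<\beta$ at every better access level.
\end{IEEEproof}

\subsection{Estimates in the Base System}
Let $m\ge2$, $N=m\beta$, and $\beta\le r\le m\beta$. Let $\varphi$ be the count for the narrower allocation. We use the following notation.
\begin{center}
\begin{tabular}{rcl}
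$\theta=\alpha/\beta$, $\ x=1-\theta$ & -- & ratio of the spreadings, and its complement\\
$K=r-\beta+1$ & -- & one plus the number of spare nodes under $\beta$\\
$Y=\varphi-\alpha+1$ & -- & the same under $\alpha$; recovery succeeds iff $Y\ge1$\\
$\nu=\theta K+x$ & -- & mean of $Y$\\
$\sigma^2=\theta x r\frac{m\beta-r}{m\beta-1}$ & -- & variance of $Y$; its value at $r=\beta$ is $\sigma_0^2$\\
$Q=\P(Y\le0)$ & -- & failure probability under $\alpha$\\
$\omega=\E[-Y\mid Y\le0]$ & -- & mean depth of a failure; $\omega=0$ if $Q=0$
\end{tabular}
\end{center}
Note that $(1-1/m)\alpha x\le\sigma_0^2\le\alpha x$.

We need three known facts.
\begin{itemize}
\item[(F1)] A hypergeometric variable is distributed as a sum of independent Bernoulli variables \cite{vm}.
\item[(F2)] If such a sum $S$ has an integer mean, then $\P(S>\E S)\le\frac12$ and $\P(S<\E S)\le\frac12$ \cite{js}.
\item[(F3)] Every such sum satisfies $\sqrt{\operatorname{Var}S}\;\P(S=i)\le0.469$ for all $i$ \cite[Thm.~1]{bcv}.
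\end{itemize}
At $r=\beta$ we have $\E\varphi=\alpha$, and $\varphi$ increases stochastically with $r$. Hence (F2) gives $Q\le\frac12$ for all $r\ge\beta$.

The next lemma shows that failures are shallow. Its first part is a standard summation by parts, in the style of \cite{dz}.

\begin{lemma}\label{lem:stein}
Let $w(i)=i\,(m\beta-m\alpha-r+i)/(m\beta)$. For every function $f$,
\begin{equation}\label{eq:stein}
\E[(Y-\nu)f(Y)]=\E\bigl[w(\varphi)\bigl(f(Y)-f(Y-1)\bigr)\bigr].
\end{equation}
Moreover,
\begin{equation}\label{eq:depth}
\omega(\omega+\nu)\le\min\{(\alpha-1)x,\ \sigma_0^2\}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $\pi_i=\P(\varphi=i)$. Then $w(i+1)\pi_{i+1}=\pi_i(m\alpha-i)(r-i)/(m\beta)$, so $w(i)\pi_i-w(i+1)\pi_{i+1}=(i-\theta r)\pi_i$. Summing by parts gives \eqref{eq:stein}.

Now take $f(y)=\min\{y,0\}$. By Jensen's inequality, the left side of \eqref{eq:stein} is at least $Q\,\omega(\omega+\nu)$. The right side equals $\E[w(\varphi);\varphi\le\alpha-1]$. Since $r\ge\beta$, this is at most $Q(\alpha-1)(1-1/m)x$.
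\end{IEEEproof}

For $y>0$, define
\[
\ell_n(y)=\sum_{i=0}^{n-1}\frac1{y+i},\qquad \ell(y)=\ell_\alpha(y),\qquad v(y)=\sum_{i=0}^{\alpha-1}\frac1{(y+i)^2},\qquad L=\ell_\beta(K).
\]
Given $\delta\ge0$, let $h(y)=1/(\delta+\ell(y))$ for $y>0$ and $h(y)=0$ for $y\le0$. In the scaled model, the two service rates are $\alpha\,\E h(Y)$ and $\beta/L$, with $\delta=0$. In the shifted model, they are $\E h(Y)$ and $1/(\theta\delta+L)$, with $\delta=\Delta/\alpha$.

The function $h$ is not concave on the whole line. The next lemma gives the resulting correction to Jensen's inequality.

\begin{lemma}\label{lem:tangent}
The function $h$ is increasing and concave on $[0,\infty)$, and $h'=vh^2$. The ratio $D=h/h'$ satisfies $D(y)\ge y+\delta/v(y)$. If $\tau$ is the tangent to $h$ at $y>0$, then
\begin{equation}\label{eq:tangent}
\E h(Y)=\tau(\nu)+Q\,h(y)\,\frac{\omega+y-D(y)}{D(y)}-\E[\tau(Y)-h(Y);\,Y\ge1],
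\end{equation}
and the last expectation is nonnegative. Finally, for $y\ge1$,
\begin{equation}\label{eq:log}
\log\Bigl(1+\frac n{y-2/5}\Bigr)\le\ell_n(y)\le\log\Bigl(1+\frac n{y-1/2}\Bigr),\qquad v(y)\le\frac1{y-1/2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Differentiating gives $h'=vh^2$ and
\begin{equation}\label{eq:curv}
-\frac{h''(y)}{h'(y)}=\frac2{v(y)}\sum_{i=0}^{\alpha-1}\frac1{(y+i)^3}-2v(y)h(y).
\end{equation}
This is nonnegative by the Cauchy--Schwarz inequality. The bound on $D=(\delta+\ell)/v$ follows from $\ell(y)\ge y\,v(y)$. Identity \eqref{eq:tangent} follows from $\E[\tau(Y);Y\ge1]=\tau(\nu)-Q\tau(-\omega)$.

The upper bounds in \eqref{eq:log} follow from the convexity of $1/t$ and $1/t^2$. For the lower bound, note that $(u+u^2/2+u^3/6)(1-2u/5)\ge u$ on $[0,1]$. With $u=1/t$, this gives $1/t\ge\log\frac{t+3/5}{t-2/5}$ for $t\ge1$, and the sum telescopes.
\end{IEEEproof}

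\section{Optimal Spreading with Scaled Exponential Service Time}\label{sec:scaled}

Throughout this section, $g_\alpha$ is given by \eqref{eq:scaled}.

\subsection{Fixed-Size Access Model}
Our main inequality says that, in the base system, the wider allocation wins as soon as it can recover the file.

\begin{theorem}[dominance]\label{th:dom}
Consider scaled exponential service with $m\ge1$, $1\le\alpha<\beta$, and $N=m\beta$. Under fixed-size access, $\mu_s(\beta)>\mu_s(\alpha)$ for every $r\ge\beta$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:dom}.
\end{IEEEproof}

\begin{theorem}[Conjecture 1 of \cite{pns}]\label{th:fixed}
Under fixed-size access and scaled exponential service, the following hold for all $N$ and $m$.
\begin{enumerate}
\item The optimal spreading is monotone in $r$.
\item The values of $r$ at which minimal spreading is optimal form an interval starting at $r=1$.
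\item Maximal spreading is the unique optimum for $r\ge N-(m-1)\alpha_{\max}$. If $m$ divides $N$, it is optimal if and only if $r\ge N/m$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{th:dom}, $d(j)>0$ for all $j\ge\beta$. Thus every pair satisfies \eqref{eq:sc}, and Lemma~\ref{lem:reduce} gives part~1. At $r=1$, only $\alpha=1$ has a positive rate, so part~2 follows from part~1.

For part~3, let $\beta=\alpha_{\max}$. A request reaches at least $r-(N-m\beta)\ge\beta$ nodes of that allocation. Hence $\mu_s(\beta)-\mu_s(\alpha)$ is an average of positive values of $d$. If $r<\beta$, then $\mu_s(\beta)=0$.
\end{IEEEproof}

\paragraph*{Numerical Analysis}
The optimum may skip values. For $N=6$ and $m=2$, the rates of $\alpha=1,2,3$ are about $0.67$, $0.53$, $0$ at $r=2$, and about $1.00$, $1.28$, $1.64$ at $r=3$.

\subsection{Probabilistic Access Model}

\begin{theorem}[Conjecture 2 of \cite{pns}]\label{th:prob}
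Under probabilistic access and scaled exponential service, the following hold.
\begin{enumerate}
\item For all $N$ and $m$, the optimal spreading is monotone in $p$.
\item For all $N$ and $m$, minimal spreading is optimal when $p\ge1-1/(4m)$.
\item Let $m\ge2$. If $p\le1-1/m$, then $\mu_s(\alpha)$ is strictly increasing in $\alpha$, so maximal spreading is optimal for every $N$. If $p>1-1/m$, the optimal spreading stays bounded as $N\to\infty$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Part~1 follows from Theorem~\ref{th:dom} and Lemma~\ref{lem:reduce}.

Part~2 is a simplified form of \cite[Thm.~7]{pns}. Since $g_\alpha(\varphi)\le\varphi$, a union bound gives
\[
\mu_s(\alpha)\le m\alpha\binom{m\alpha-1}{\alpha-1}q^\alpha\le\frac{\alpha^\alpha}{(\alpha-1)!}(mq)^\alpha\le mq\,(4mq)^{\alpha-1}.
\]
The last step holds because consecutive values of $\alpha^\alpha/(\alpha-1)!$ have ratio $(1+1/\alpha)^{\alpha+1}\le4$. It remains to note that $\mu_s(1)=mq$.

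We turn to part~3. If $mq<1$, then $\mu_s(\alpha)\le m\alpha P_s(\alpha)\to0$ by the Chernoff bound, which proves the last claim. By Lemma~\ref{lem:reduce}, the first claim reduces to showing that $\mu_s(\alpha+1)>\mu_s(\alpha)$ at $q=1/m$. For $\alpha=1$, we have $g_2(\varphi)\ge\varphi-1$, strictly at $\varphi=0$. Hence $\mu_s(2)>1=\mu_s(1)$.

Let $\alpha\ge2$, and write $\mu_s(\alpha)=\sum_{y\ge1}A_\alpha(y)$, where
\[
A_\alpha(y)=\pi_\alpha(y)\,\frac{\alpha}{\ell_\alpha(y)},\qquad \pi_\alpha(y)=\P\bigl(\mathrm{Bin}(m\alpha,1/m)=\alpha+y-1\bigr).
\]
On the support of $\pi_\alpha$, let $\rho(y)=\pi_{\alpha+1}(y)/\pi_\alpha(y)$. With $u_i=i/(m-1)$,
\[
\rho(1)=\prod_{i=0}^{m-1}\Bigl(1-\frac{u_i}{m(\alpha+u_i)}\Bigr)\ge1-\frac1m\sum_{i=0}^{m-1}\frac{u_i}{\alpha+u_i}\ge\frac{2\alpha}{2\alpha+1},
\]
because $u/(\alpha+u)$ is concave and the $u_i$ average to $\frac12$. Also,
\[
\frac{\rho(y+1)}{\rho(y)}=\frac{\alpha+y}{\alpha+y+1}\Bigl(1+\frac{m-1}{(m-1)\alpha-y+1}\Bigr)\ge1+\frac{y}{\alpha(\alpha+y+1)}.
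\]
Therefore $\rho(y)\ge2(\alpha+S)/(2\alpha+1)$, where $S=y(y-1)/(2(\alpha+y))$. Put $\eta=\alpha/((\alpha+y)\ell_\alpha(y))$. Then
\begin{equation}\label{eq:terms}
\frac{A_{\alpha+1}(y)}{A_\alpha(y)}=\rho(y)\,\frac{\alpha+1}{\alpha+\eta}\ge\frac{2\alpha+2}{2\alpha+1}\cdot\frac{\alpha+S}{\alpha+\eta}.
\end{equation}
This is at least $1$ whenever $\eta\le\frac{\alpha}{2\alpha+1}+S$.

Comparing harmonic and arithmetic means gives $\eta\le\frac12+\frac{y-1}{2(\alpha+y)}$. The condition therefore holds when $\frac{\alpha+y}{2\alpha+1}\le(y-1)^2$, which is true for every $y\ge2$. For $y=1$, it reads $H_\alpha\ge\frac{2\alpha+1}{\alpha+1}$, and it holds strictly for $\alpha\ge3$.

For $\alpha=2$, the bound \eqref{eq:terms} equals $54/55$ at $y=1$ and $27/26$ at $y=2$. Since $A_2(2)=\frac65A_2(1)$, the gain at $y=2$ exceeds the possible loss at $y=1$.
\end{IEEEproof}

\begin{remark}
For $m=1$, maximal spreading is the unique optimum at $p=0$ by Theorem~\ref{th:dom}, and hence for all small $p$. In this case the threshold must depend on $N$, since $\mu_s(\alpha)=\alpha q^\alpha/H_\alpha\to0$ for every $p>0$.
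\end{remark}

The service rate and the recovery probability can favor different allocations \cite{pns}. Monotonicity persists when the two are combined.

\begin{corollary}\label{cor:mix}
Consider scaled exponential service. Let $U$ be concave and strictly increasing on $[0,\infty)$, with $U(0)=0$. In both access models, the maximizers of $\E\,U(g_\alpha(\varphi))$ are monotone. In particular, this holds for $\mu_s(\alpha)+\lambda P_s(\alpha)$ with any $\lambda\ge0$.
\end{corollary}
\begin{IEEEproof}
By Jensen's inequality, Theorem~\ref{th:dom} remains true when each $g_\alpha$ is replaced by $U\circ g_\alpha$. Now apply Lemma~\ref{lem:reduce}. The special case is $U(u)=u+\lambda\mathbf 1\{u>0\}$.
\end{IEEEproof}

\section{Optimal Spreading with Shifted Exponential Service Time}\label{sec:shifted}

Now let $g_\alpha$ be given by \eqref{eq:shifted}. For $m\ge2$, the analogue of Theorem~\ref{th:dom} is false at every fixed shift. Indeed, at $r=\beta$ the wider allocation has rate at most $1/H_\beta\to0$, whereas the rate of replication stays bounded away from zero. The weaker property \eqref{eq:sc} still holds when the shift is large.

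\subsection{Large Shifts}

\begin{theorem}\label{th:large}
There is an absolute constant $\Delta_0$ with the following property. Under shifted exponential service with $\Delta\mu\ge\Delta_0$, the optimal spreading is monotone in both access models, for all $N$ and $m$. If also $m\ge2$, maximal spreading is the unique optimum at full access ($r=N$ or $p=0$).
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:large}.
\end{IEEEproof}

Replication is optimal at $r=1$. It is also optimal for $p$ near $1$, since $\mu_s(\alpha)$ is of order $q^\alpha$. Thus, for $\Delta\mu\ge\Delta_0$ and $m\ge2$, all three assertions hold, with thresholds that may depend on $N$, $m$, and $\Delta\mu$.

\subsection{Smaller Shifts}

\begin{theorem}[counterexamples]\label{th:false}
Consider shifted exponential service.
\begin{enumerate}
\item Let $N=58$, $m=2$, and $\Delta\mu=0.954$. Under fixed-size access, maximal spreading is the unique optimum at $r=35$ and is not optimal at $r=36$. Hence assertion 1 fails.
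\item If $\Delta\mu\le1/(2m^2)$, replication is the unique optimum at full access. Hence assertion 3 fails in both access models.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Part~1 is a direct evaluation of the finite sums \eqref{eq:rate}. Here $\alpha_{\max}=29$. At $r=36$,
\begin{align*}
\mu_s(29)&=g_{29}(36)<0.6193495,\\
\mu_s(28)&=\frac{462\,g_{28}(36)+1584\,g_{28}(35)+1260\,g_{28}(34)}{3306}>0.6193500.
\end{align*}
At $r=35$,
\begin{align*}
\mu_s(29)&=g_{29}(35)>0.578142,\\
\mu_s(28)&=\frac{506\,g_{28}(35)+1610\,g_{28}(34)+1190\,g_{28}(33)}{3306}<0.578141.
\end{align*}
Table~\ref{tab:values} bounds the remaining rates at $r=35$. All of them are below $0.578142$.

For part~2, the mean download time at full access satisfies, for $\alpha\ge2$,
\[
\frac\Delta\alpha+\sum_{i=0}^{\alpha-1}\frac1{m\alpha-i}>\frac\Delta\alpha+\frac1m+\frac{\alpha-1}{2m^2\alpha}\ge\Delta+\frac1m .
\]
The right side is the mean download time of replication.
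\end{IEEEproof}

\begin{table}[ht]
\centering
\caption{Upper bounds on $\mu_s(\alpha)$ for $N=58$, $m=2$, $r=35$, $\Delta=0.954$, $\mu=1$}\label{tab:values}
\begin{tabular}{l*{9}{c}}
\toprule
$\alpha$&1&2&3&4&5&6&7&8&9\\
bound&.497&.567&.578&.577&.574&.572&.570&.569&.569\\
\midrule
$\alpha$&10&11&12&13&14&15&16&17&18\\
bound&.569&.569&.570&.571&.572&.573&.574&.575&.576\\
\midrule
$\alpha$&19&20&21&22&23&24&25&26&27\\
bound&.577&.577&.578&.578&.578&.5781&.5781&.57812&.578135\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The rate differences in part~1 are about $10^{-6}$, so the example has no practical cost. It shows that Theorem~\ref{th:large} needs a condition on the shift, and that $\Delta_0>0.954$. Part~2 quantifies the observation in \cite{ps} that very small shifts behave like the small file model.
\end{remark}

\section{Conclusions and Future Directions}\label{sec:con}

Under scaled exponential service, any two quasi-uniform allocations change order once as access improves, so the optimal spreading never decreases. The same monotonicity holds under shifted exponential service with a sufficiently large shift, but not with every shift. Three questions remain.

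\subsubsection{The critical shift}
Our proof gives no value for $\Delta_0$. In particular, it does not decide the case $\Delta\mu=3$ used in the plots of \cite{pns}.

\subsubsection{Probabilistic access with small shifts}
Our counterexample to monotonicity uses fixed-size access. We do not settle whether one exists under probabilistic access.

\subsubsection{Other service distributions}
Lemma~\ref{lem:reduce} applies to any service model. It would be useful to know which distributions and scalings satisfy \eqref{eq:sc}.

\appendices

\section{Proof of Theorem~\ref{th:dom}}\label{app:dom}

If $m=1$, then $r=\beta$ and the claim is $\alpha/H_\alpha<\beta/H_\beta$. This holds because $n/H_n$ is the harmonic mean of $1,\dots,n$. If $\alpha=1$, then $\mu_s(1)=r/\beta\le K<\beta/L$. From now on let $m,\alpha\ge2$ and $\delta=0$. We must show that
\begin{equation}\label{eq:goal}
\theta L\,\E h(Y)<1.
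\end{equation}
Put $\kappa=K-\frac12$.

\emph{Step 1: the case $\theta\le\frac12$.}
Let $t=\omega/2$ and $W=\alpha x$. Since $\E Y_+=\nu+Q\omega\le\nu+t$, concavity gives $\E h(Y)\le1/\ell(\nu+t)$. Put $z=\nu+t-\frac25$. By \eqref{eq:log}, it suffices to show that $(1+\alpha/z)^{1/\theta}>1+\beta/\kappa$. As $1/\theta\ge2$, Taylor's formula gives
\[
\Bigl(1+\frac\alpha z\Bigr)^{1/\theta}\ge1+\frac\beta z+\frac{\beta(\beta-\alpha)}{2z^2}\ge1+\beta\,\frac{z+W}{z^2}.
\]
We therefore need $z(z-\kappa)<\kappa W$.

From $z\le t+\frac35+\frac{K-1}2$ we get $z\le2\kappa(t+\frac35)$ and $z-\kappa\le t+\frac1{10}$. Hence
\[
z(z-\kappa)\le\kappa\,(2t^2+1.4t+0.12).
\]
We have $W\ge1$, and $W\ge4t^2+2t$ by \eqref{eq:depth}. Averaging these with weights $0.3$ and $0.7$ gives $W\ge2.8t^2+1.4t+0.3$. This proves \eqref{eq:goal}.

\emph{Step 2: a tangent bound for $\theta>\frac12$.}
Here $\frac{K+1}2\le\nu\le K$. For the rest of the proof, write
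\[
\ell=\ell(K),\quad D=D(K),\quad a=D-K,\quad c=1-\frac{\alpha}{(K+\alpha)\ell},\quad b=2cD.
\]
Since $L\le\ell+(\beta-\alpha)/(K+\alpha)$,
\begin{equation}\label{eq:margin}
\theta L\le(1-cx)\,\ell.
\end{equation}
Clearly $c\ge1-1/\ell$. Comparing harmonic and arithmetic means also gives $c\ge\frac{\alpha+1}{2(K+\alpha)}$. Applying \eqref{eq:tangent} at $y=K$, with $Q\le\frac12$, we obtain
\[
\theta L\,\E h(Y)\le(1-cx)\Bigl(1+\frac{(\omega-a)_+}{2D}\Bigr).
\]
This proves \eqref{eq:goal} unless $\omega\ge a+bx/(1-cx)$. We may therefore assume that
\begin{equation}\label{eq:deep}
\omega\ge a+bx+bcx^2.
\end{equation}
Inserting this into \eqref{eq:depth} gives
\[
(\alpha-1)x\ge a(a+\nu)+b(2a+\nu)\,x+b\bigl(b+c(2a+\nu)\bigr)x^2.
\]
Divide by $x$, and apply the arithmetic--geometric mean inequality to the first and last terms:
\begin{equation}\label{eq:star}
\alpha-1\ge b(2a+\nu)+2\sqrt{a(a+\nu)\,b\,\bigl(b+c(2a+\nu)\bigr)}.
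\end{equation}

\emph{Step 3: consequences of \eqref{eq:star}.}
We show that
\begin{equation}\label{eq:wide}
\ell>4\qquad\text{and}\qquad\sigma_0\ge0.469\,K\ell .
\end{equation}
Note that $D=\ell/v(K)$ is the weighted mean of $K,\dots,K+\alpha-1$, with weights proportional to $(K+i)^{-2}$.

First let $K=1$, so that $\nu=1$ and $\ell=H_\alpha$. Both $D=H_\alpha/\sum_{i\le\alpha}i^{-2}$ and $c=1-\alpha/((\alpha+1)H_\alpha)$ increase with $\alpha$. Hence so does the right side $R_\alpha$ of \eqref{eq:star}. Direct evaluation gives
\[
R_2>3,\qquad R_5>8,\qquad R_{10}>16,\qquad R_{18}>24,\qquad R_{26}>31.
\]
Thus \eqref{eq:star} fails for $2\le\alpha\le32$, and so $\ell\ge H_{33}>4.08$. Also $D\ge6\ell/\pi^2>0.6079\,\ell$. By \eqref{eq:depth} and \eqref{eq:deep},
\[
\sigma_0^2\ge D(D-1)\ge0.6079\,(0.6079-1/4.08)\,\ell^2>(0.469\,\ell)^2 .
\]

Now let $K\ge2$. Inequality \eqref{eq:star} implies $\alpha-1\ge b(4a+\nu)$. Using $c\ge\frac{\alpha+1}{2(K+\alpha)}$ and then \eqref{eq:log}, we obtain
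\begin{equation}\label{eq:K2}
D\Bigl(4(D-K)+\frac{K+1}2\Bigr)\le K+\alpha-2\le K-2+\Bigl(K-\frac25\Bigr)(e^\ell-1).
\end{equation}

Suppose that $\ell\le\frac32$. In the weighted mean $D$, the value $K$ has relative weight at most $\frac9{13}$, so $D\ge K+\frac4{13}$. Then \eqref{eq:K2} gives $K^2/2+1.8K+0.5\le4.5K-3.4$, which has no real solution.

Suppose that $\frac32\le\ell\le4$. We have $D\ge\kappa\ell$, $\kappa\ge\frac32$, $K\le\frac43\kappa$, and $K-\frac25\le\frac{16}{15}\kappa$. The left side of \eqref{eq:K2} is therefore at least $\kappa(6\ell^2-6.5\ell)+K-2$, and \eqref{eq:K2} gives
\[
\Bigl(6\ell^2-6.5\ell+\frac{16}{15}\Bigr)e^{-\ell}\le\frac{16}{15}.
\]
The quadratic has both roots in $(0,1)$, so the left side is log-concave on $[\frac32,4]$. It exceeds $1.07$ at both endpoints, which is a contradiction.

Hence $\ell>4$, and $\sigma_0\ge\omega\ge D-K\ge(\frac34\ell-1)K\ge K\ell/2$. This proves \eqref{eq:wide}.

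\emph{Step 4: the median bound.}
Draw the $r$ accessed nodes one at a time. Let $\alpha+V$ be the number of nonempty nodes, under the narrower allocation, among the first $\beta$ drawn. Then $\E V=0$, $\operatorname{Var}V=\sigma_0^2$, and $Y\le V+K$.

By (F3) and \eqref{eq:wide}, $\P(-K<V\le0)\le1/\ell$. By (F2), $P:=\P(V\ge1)\le\frac12$. Also $\E V_+\le\sigma_0/2$. Concavity gives
\[
\E[h(V+K);V\ge1]\le P\,h\Bigl(K+\frac{\sigma_0}{2P}\Bigr)\le\frac12h(K+\sigma_0).
\]
The second inequality holds because $h(y)\ge yh'(y)$ makes the middle expression nondecreasing in $P$. With \eqref{eq:margin}, we obtain
\begin{equation}\label{eq:median}
\theta L\,\E h(Y)\le(1-cx)\Bigl(\frac1\ell+\frac{\ell}{2\,\ell_\alpha(K+\sigma_0)}\Bigr).
\end{equation}

Now put $z=K+\sigma_0-\frac25$. We know that $\sigma_0\ge1.876K$ and $\sigma_0^2\le\alpha x$. If $K=1$, then $z\le1.32\sigma_0$ and $z^2\le1.75\alpha x$, so
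\[
3.5x\,(1+\alpha/z)^2\ge2(\alpha+2z)\ge1+\alpha/\kappa .
\]
If $K\ge2$, then $z\le1.54\sigma_0$ and $z^2\le2.5\alpha x$, so $3.5x(1+\alpha/z)^2\ge1.4\alpha\ge1+\alpha/\kappa$. In both cases \eqref{eq:log} gives
\[
2\,\ell_\alpha(K+\sigma_0)\ge\ell-\log(3.5x)>0.
\]

Let $\gamma=1-1/\ell$, so that $c\ge\gamma\ge\frac34$, and let $\xi=\frac{4+x}{4-3x}\ge1$. Then
\[
\frac1{1-cx}-\frac1\ell\ge\gamma\Bigl(1+\frac{x}{1-\gamma x}\Bigr)\ge\gamma\xi .
\]
Hence the right side of \eqref{eq:median} is less than $1$, provided that
\[
\log(3.5x)+\frac{\ell^2}{(\ell-1)\xi}-\ell<0 .
\]
The left side decreases with $\ell$, so it is enough to take $\ell=4$. The requirement becomes
\begin{equation}\label{eq:last}
\log(3.5x)+\frac{16-60x}{12+3x}<0,\qquad 0<x<\tfrac12 .
\end{equation}
The fraction is convex in $x$. It equals $\frac43$, $\frac4{51}$, and $-\frac{28}{27}$ at $x=0$, $\frac14$, and $\frac12$. Use $\log(3.5x)\le5x-1.35$ on $(0,\frac14]$ and $\log(3.5x)\le3.5x-1$ on $[\frac14,\frac12]$. On each interval, the resulting upper bound is convex and is negative at both endpoints. This proves \eqref{eq:last}, and with it the theorem.\hfill$\blacksquare$

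\section{Proof of Theorem~\ref{th:large}}\label{app:large}

For $m=1$, condition \eqref{eq:sc} is vacuous, so Lemma~\ref{lem:reduce} applies at once. Let $m\ge2$, and work in the base system with $\delta=\Delta/\alpha$ and $r\ge\beta$. Put
\[
G=G_r=\E h(Y),\qquad T=T_r=\theta\delta+L,\qquad z=\theta K=\nu-x,\qquad s=\sqrt{\alpha x}.
\]
Then $d(r)=1/T_r-G_r$. We have $s^2=\alpha(\beta-\alpha)/\beta\ge\frac12$, and $\omega\le s$ by \eqref{eq:depth}. We will show that the wider allocation can lose only when it has very few spare nodes, and that in this range it gains more from an extra node than the narrower one does.

We begin with two estimates. For $u>0$, the sum
\[
\ell_n(nu)=\int_0^\infty\frac{e^{-ut}(1-e^{-t})}{n(1-e^{-t/n})}\,dt
\]
is nonincreasing in $n$. Taking $u=K/\beta$ gives $L\le\ell(z)$. Hence $T\le1/h(z)-x\delta$, and
\begin{equation}\label{eq:target}
1/T\ge h(z)+x\,\delta\,h(z)^2 .
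\end{equation}
Next, suppose that $z\le\alpha/2$. Then $r\le\frac32\beta$, and
\begin{equation}\label{eq:spread}
\tfrac14s^2\le\sigma^2\le\tfrac32s^2,\qquad \E(Y-\nu)_+\ge s/14 .
\end{equation}
The first part follows from the formula for $\sigma^2$. For the second, (F1) gives $\E(Y-\nu)^4\le3\sigma^4+\sigma^2\le11\sigma^4$. H\"older's inequality then gives $\E|Y-\nu|\ge\sigma/\sqrt{11}$.

\begin{lemma}\label{lem:local}
For every $\varepsilon>0$ there is a $\Delta_\varepsilon$ such that, for all $m\ge2$, $\alpha<\beta\le r\le m\beta$, and $\Delta\ge\Delta_\varepsilon$, the inequality $GT\ge1$ implies $zT<\varepsilon s$.
\end{lemma}
\begin{IEEEproof}
Otherwise there is a sequence of systems with $\Delta\to\infty$, $GT\ge1$, and $zT\ge\varepsilon s$. After passing to a subsequence, one of the following four cases holds.

\emph{Case 1: $z<\frac12$.} Then $\theta<\frac12<x$. Since $G<1/\delta$, we have $T>\delta$. Hence $L>x\delta>\delta/2$ and $T<2L$. By \eqref{eq:log}, $L\le\log(1+2\alpha/z)$, and so
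\[
\varepsilon\sqrt{\alpha/2}\le2z\log(1+2\alpha/z)\le\log(1+4\alpha).
\]
This keeps $\alpha$ bounded and $z$ bounded away from $0$. Then $L$ is bounded, which contradicts $L>\Delta/(2\alpha)$.

In the remaining cases $z\ge\frac12$. For $y\ge z$ we then have $v(y)\le y^{-2}+y^{-1}\le3/y$.

\emph{Case 2: $\alpha/z$ is bounded.} Here $\delta/v(z)\ge\Delta z^2/\alpha^2\to\infty$, while $\omega\le\alpha/\nu\le\alpha/z$ is bounded. Eventually $\omega\le D(z)-z$ and $v(z)<\delta$. By \eqref{eq:tangent} at $y=z$ and \eqref{eq:target},
\[
G\le h(z)+x\,v(z)h(z)^2<1/T,
\]
a contradiction.

\emph{Case 3: $\alpha/z\to\infty$ and $s/z$ is bounded.} Uniformly for $y\in[z,z+s]$, the sum $v(y)$ is of order $1/z$, the sum $\sum_{i<\alpha}(y+i)^{-3}$ is of order $1/z^2$, and $\ell(y)\to\infty$. Thus $D(z)/z\to\infty$, and eventually $\omega\le s\le D(z)-z$.

By \eqref{eq:curv}, $-h''/h'$ is of order $1/z$ on this interval, whose length is $O(z)$. Hence $-h''(y)\ge c_1h'(z)/z$ there, for some $c_1>0$ that is fixed along the sequence.

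Let $\tau$ be the tangent at $z$. Define $\psi=\tau-h$ on $[z,\infty)$ and $\psi=0$ to the left of $z$. This function is convex and nondecreasing. Since $\nu\ge z$, Jensen's inequality and \eqref{eq:spread} give
\[
\E\psi(Y)\ge\psi\bigl(z+\E(Y-z)_+\bigr)\ge\psi(z+s/14)\ge c_2\,h'(z)\,s^2/z,
\]
with $c_2=c_1/392$. As $s^2=\alpha x$, identity \eqref{eq:tangent} yields
\[
G\le\tau(\nu)-\E\psi(Y)\le h(z)+x\,h'(z)\,(1-c_2\alpha/z).
\]
Eventually this is less than $h(z)\le1/T$, a contradiction.

\emph{Case 4: $\alpha/z\to\infty$ and $s/z\to\infty$.} By \eqref{eq:spread}, $\sigma\to\infty$ and $\nu/\sigma\to0$. By (F1) and the central limit theorem, $P:=\P(Y\ge1)\to\frac12$. Eventually $\E Y_+\le\nu+\sigma/2\le s$, so concavity gives $G\le P\,h(3s)$. On the other hand,
\[
T\le\delta+\ell(z)=\frac1{h(3s)}+\int_z^{3s}v(y)\,dy\le\frac1{h(3s)}+3\log\frac{3T}{\varepsilon}.
\]
Since $T\ge\varepsilon s/z\to\infty$, this gives $T\,h(3s)\le1+o(1)$. Hence $GT\le\frac12+o(1)$, a contradiction.
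\end{IEEEproof}

We now prove the theorem. Let $\varepsilon\le\frac14$ be an absolute constant, chosen below, and let $\Delta\ge\Delta_0:=\Delta_\varepsilon$. Suppose that $d(r)\le0$ for some $r\ge\beta$. By Lemma~\ref{lem:local}, $zT<\varepsilon s$.

Since $T\ge L\ge\log(1+\alpha/z)$ and $s\le\alpha$, we get $(z/\alpha)\log(1+\alpha/z)<\frac14$. The function $u\log(1+1/u)$ is increasing, so $z<\alpha/2$. It follows that $T>1$ and $z<s/4$. It also follows that $r<m\beta$. Thus $d(m\beta)>0$, which proves the claim about full access.

To establish \eqref{eq:sc}, assume in addition that $r>\beta$. We show that $d(r-1)<0$.

Since $\beta\le2\alpha(\beta-\alpha)$, we have
\[
K<\frac s{4\theta}=\frac14\sqrt{\frac{\beta(\beta-\alpha)}\alpha}\le\frac{\beta-\alpha}2 .
\]
Hence $w(i)\ge ix/4$ for all $i\ge\alpha$. Removing one accessed node at random and then using \eqref{eq:stein}, we get
\[
G_r-G_{r-1}=\E\Bigl[\frac\varphi r\bigl(h(Y)-h(Y-1)\bigr)\Bigr]\le\frac4{x\beta}\,\E[(Y-\nu)h(Y)].
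\]
Here $\nu\le z+1\le2s$, so $\E Y^2\le6s^2$ by \eqref{eq:spread}. Concavity gives $h(y)\le h(s)(1+y/s)$ for $y\ge0$. Therefore
\[
\E[(Y-\nu)h(Y)]\le\E[Yh(Y)]\le9s\,h(s).
\]
Moreover, $\E Y_+\ge s/14$. By the Paley--Zygmund inequality, $\P(Y\ge s/28)$ is at least an absolute positive constant. As $h(s/28)\ge h(s)/28$, the ratio $G_r/h(s)$ is also at least an absolute positive constant. Hence there is an absolute constant $C$, independent of $\varepsilon$, such that
\begin{equation}\label{eq:narrowgain}
1-\frac{G_{r-1}}{G_r}\le\frac{Cs}{x\beta}=\frac{C\theta}s .
\end{equation}

For the wider allocation, the difference $T_{r-1}-T_r=\beta/((K-1)r)$ lies between $1/(2K)$ and $1$. Since $T_r>1$,
\begin{equation}\label{eq:widegain}
1-\frac{T_r}{T_{r-1}}\ge\frac1{4KT_r}=\frac\theta{4zT_r}>\frac\theta{4\varepsilon s}.
\end{equation}
Choose $\varepsilon=\min\{\frac14,\frac1{4C}\}$. Then \eqref{eq:narrowgain} and \eqref{eq:widegain} give $G_{r-1}T_{r-1}>G_rT_r\ge1$, that is, $d(r-1)<0$. This proves \eqref{eq:sc} for every pair, and Lemma~\ref{lem:reduce} completes the proof.\hfill$\blacksquare$

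\end{document}
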